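\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Et}{\mathrm{E}^{(T)}}
\newcommand{\Es}{\mathrm{E}^{(S_k)}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\oR}{\overline{\mathcal{R}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Dw}{D^{(\mathbf{w})}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Adaptive Generalization Bounds for\\ Domain Adaptation with Multiple Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhang and Ye bounded the gap between the target risk and a weighted empirical risk over $K$ sources by means of integral probability metrics. Their bound holds for weights fixed in advance, while the best weights depend on the unknown metrics. We show that weights computed from the data attain the bound at its best weights, up to constant factors. If the target sample size $N_0$ does not exceed the source sample sizes, the only extra term is of order $\sqrt{\ln K/N_0}$, for every bounded function class. The best earlier guarantee known to us has an extra term of order $\sqrt{K/N_0}$. For the excess risk, we also give a bound that loses no constant on the metric term.

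We then prove a matching lower bound, which determines the minimax rate for every VC class in this regime. The same method determines the cost of adaptation for Gaussian means, and closes a polynomial gap left by Chakraborty and Maity (2026) in that model. The main tool is a reweighting of the subsets of sources according to their ranks in pairwise tests.
\end{abstract}

\section{Introduction}

A generalization bound tells us how far the empirical risks of a function class can be from the expected risks. When the training data come from the test distribution, the answer is governed by the sample size and by a complexity measure, such as an entropy number or a Rademacher complexity \citep[see][]{Vaart96}.

In domain adaptation, most of the data come from {\it source domains} that differ from the {\it target domain} \citep[see][]{Crammer08,BenDavid10}. With $K$ sources of sizes $N_1,\dots,N_K$, one minimizes a combination $\E_\w$ of the source empirical risks with weights $\w$. The main result of \citet[Theorem 5.1]{Zhang13} has the form
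\begin{equation}\label{eq:old}
\sup_{f\in\F}\big|\E_\w f-\Et f\big|\le\sum_{k=1}^Kw_kD_k+O\Bigg(\sqrt{\Big(\ln\mathcal N+\ln\frac1\epsilon\Big)\sum_{k=1}^K\frac{w_k^2}{N_k}}\Bigg)
\end{equation}
with probability at least $1-\epsilon$. Here $\Et$ is the target expectation, $D_k$ is the integral probability metric between the $k$-th source and the target, and $\ln\mathcal N$ is a uniform entropy number.

This paper is concerned with attaining the {\it minimum} of \eqref{eq:old} over $\w$ when the $D_k$ are unknown. One can substitute empirical estimates of the $D_k$ \citep{Konstantinov19}, but the error of these estimates is in general as large as the error of learning from the target sample alone. \citet{Mansour21} instead validate a grid of weight vectors on a target sample of size $N_0$, at an additive cost of $\widetilde O(\sqrt{K/N_0})$. Their guarantee requires more target points than there are sources.

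\subsection{Overview of Main Results}

We prove that logarithmically many target points suffice. At a fixed confidence level, the results are as follows.
\begin{itemize}
\item {\it Uniform bound.} If $N_0\le\min_kN_k$, data-dependent weights attain the minimum of \eqref{eq:old}, up to a constant factor and an additive $O(\sqrt{\ln(eK)/N_0})$. Arbitrary sample sizes cost one further term (Theorems \ref{thm:main} and \ref{thm:sets}).
\item {\it Excess risk.} A second choice of weights keeps the constant in front of $\sum_kw_kD_k$ exactly as it is for known weights (Theorem \ref{thm:excess}).
\item {\it Optimality.} Suppose the sources have a common size $N\ge N_0$, and the $s$-th smallest $D_k$ is at most $\Delta_s$ for $s\le K/2$. For every class of VC dimension $d$, the minimax excess risk is, up to absolute constants,
\[
\min\Bigg\{1,\ \sqrt{\frac d{N_0}},\ \min_{s\le K/2}\bigg[\Delta_s+\sqrt{\frac d{sN}}+\sqrt{\frac{\ln(K/s)}{N_0}}\bigg]\Bigg\}.
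\]
Our weights attain it without knowing the $\Delta_s$ (Theorem \ref{thm:rate}).
\item {\it Gaussian means.} In dimension $d$ with $N\ge N_0$, the risk of an oracle that knows the $D_k$ can be attained if and only if $K=O(dN_0/N)$ (Theorem \ref{thm:gauss}). \citet{Chakraborty26} showed that this condition is necessary and that $K=O(\sqrt{dN_0/N})$ is sufficient.
\end{itemize}
These are statistical results. Our procedures take time exponential in $K$, as does the grid search of \citet{Mansour21}.

\subsection{Organization of the Paper}

Section \ref{sec:setup} states the problem. Sections \ref{sec:ipm} and \ref{sec:complexity} recall the integral probability metric and the complexity measures. Section \ref{sec:main} gives the procedures, their generalization bounds and their convergence properties. Section \ref{sec:gauss} treats Gaussian means. Section \ref{sec:prior} discusses earlier work and the origins of our tools, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

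\section{Problem Setup}\label{sec:setup}

The sources $S_1,\dots,S_K$ and the target $T$ are arbitrary distributions on a space $\mathcal Z=\mathcal X\times\mathcal Y$, with expectations $\Es$ and $\Et$. Labels may be noisy. Given a hypothesis class $\mathcal G$ and a loss $\ell$, let $\F=\{\ell\circ g:g\in\mathcal G\}$. Except in the Gaussian model of Section \ref{sec:gauss}, the functions of $\F$ have range $[0,1]$. Other bounded ranges follow by rescaling.

Let $[K]=\{1,\dots,K\}$, and give the target the index $0$. Domain $k$ supplies $2N_k\geq2$ i.i.d.\ points, independently of the other domains. We divide them into a {\it training half} $\{\z^{(k)}_n\}_{n=1}^{N_k}$ with empirical mean $\E_k$, and a {\it validation half} with empirical mean $\E'_k$. Halving the samples affects only the constant in the last term of \eqref{eq:old}.

Let $\W$ be the set of probability vectors on $[K]$. For $\w\in\W$ with $s$ nonzero entries, put
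\begin{equation}\label{eq:notation}
\E_\w=\sum_kw_k\E_k,\qquad V_\w=\sum_k\frac{w_k^2}{N_k},\qquad \kappa_\w=s\ln\frac{eK}s.
\end{equation}
The function $s\ln(eK/s)$ increases on $[1,K]$, so $s\le\kappa_\w\le K$. For a nonempty $A\subseteq[K]$, let $N_A=\sum_{k\in A}N_k$. The {\it pooled weights} of $A$ are $w_k=N_k/N_A$ for $k\in A$, and $\E_A$ denotes the corresponding $\E_\w$. A procedure may also put all its weight on the target, that is, return $\E_0$.

For a functional $\mu$ on $\F$, write $\|\mu\|=\sup_{f\in\F}|\mu f|$. Let $g_\w$ minimize $\E_\w(\ell\circ g)$, and let $f_*$ minimize $\Et f$ over $\F$. We study the uniform deviation $\|\E_\w-\Et\|$ and the excess risk $\mathcal E(g)=\Et(\ell\circ g)-\Et f_*$. For any weights, random or not,
\begin{equation}\label{eq:erm}
\mathcal E(g_\w)\le2\|\E_\w-\Et\|.
\end{equation}

We assume that extrema over $\F$ are attained by measurable selections. If they are not attained, approximate optimizers add an arbitrarily small amount to the bounds. The letters $c,C$ denote positive absolute constants.

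\section{Integral Probability Metric}\label{sec:ipm}

We measure the difference between domains as in \citet{Zhang13}. The same quantity is called the $\mathcal Y$-discrepancy by \citet{Mohri12}.

\begin{definition}
For $k\in[K]$ and $\w\in\W$, let $D_k=\|\Es-\Et\|$ and $\Dw=\sum_kw_kD_k$.
\end{definition}

\begin{remark}\label{rem:mixture}
\citet{Mansour21} compete with the mixture discrepancy $\|\sum_kw_k\Es-\Et\|$, which is at most $\Dw$. They prove that a cost of order $\sqrt{K/N_0}$ is unavoidable for that benchmark. Our logarithmic cost is for the benchmark $\Dw$ of \eqref{eq:old}, so there is no conflict. A learner can have both excess-risk guarantees by running both methods and comparing the two outputs on a reserved part of the target sample.
\end{remark}

\section{Complexity Measures of Function Classes}\label{sec:complexity}

The facts in this section are standard.

\subsection{Uniform Entropy Number}

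\begin{definition}
Let $\mathcal N_1^\w(\F,\xi)$ be the supremum, over all points $\z^{(k)}_n\in\mathcal Z$, of the covering number of $\F$ at radius $\xi$ in the seminorm $\sum_k\frac{w_k}{N_k}\sum_{n=1}^{N_k}|f(\z^{(k)}_n)|$. Its logarithm is the uniform entropy number.
\end{definition}

\subsection{Rademacher Complexity}

\begin{definition}
For independent uniform signs $\sigma^{(k)}_n$, consider
\[
\E_\sigma\sup_{f\in\F}\Big|\sum_k\frac{w_k}{N_k}\sum_{n=1}^{N_k}\sigma_n^{(k)}f(\z_n^{(k)})\Big|.
\]
Let $\R^\w$ be its expectation over the training halves, and let $\oR^\w$ be its supremum over all points of $\mathcal Z$. We write $\R^A$ for the pooled weights of $A$, and $\R^{(T)}$ for the target alone.
\end{definition}

Passing to a cover and applying the maximal inequality for finitely many sub-Gaussian variables gives, for every $\xi>0$,
\begin{equation}\label{eq:entropy}
\R^\w\le\oR^\w\le\xi+\sqrt{2V_\w\ln\big(2\mathcal N_1^\w(\F,\xi)\big)}.
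\end{equation}
For the zero-one loss and a class of VC dimension $d\ge1$, chaining \citep[Corollary 2.2.8 and Theorem 2.6.4]{Vaart96} gives
\begin{equation}\label{eq:vc}
\oR^\w\le C\sqrt{dV_\w}.
\end{equation}
By symmetrization and McDiarmid's inequality, for each fixed $\w$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fixed}
\Big\|\E_\w-\sum_kw_k\Es\Big\|\le2\R^\w+\sqrt{V_\w\ln(1/\delta)/2}.
\end{equation}
Adding $\Dw$ to the right-hand side bounds $\|\E_\w-\Et\|$. With \eqref{eq:entropy}, this recovers \eqref{eq:old}, with the covering radius shown as an additive term.

\section{Learning Processes of Domain Adaptation with Multiple Sources}\label{sec:main}

We first describe two ways of choosing the weights. We then give their bounds and discuss the asymptotic convergence and the rate of convergence.

\subsection{Choice of the Weights}

Both procedures use the sources to build a distribution $\bar q$ over exponentially many candidates. The point of the construction is that $\bar q$ gives the accurate candidates a mass that is only polynomially small in $K$. The target sample makes the final choice.

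Fix $\epsilon\in(0,1)$. For nonempty $A\subseteq[K]$, let $\pi(A)=2^{-|A|}\binom K{|A|}^{-1}$. Then
\begin{equation}\label{eq:prior}
\sum_A\pi(A)\le1,\qquad\pi(A)\ge\Big(\frac{|A|}{2eK}\Big)^{|A|}.
\end{equation}

\paragraph{Procedure I.} Let $\w^\circ\in\W$ be any default weights, fixed in advance.
\begin{enumerate}
\item For distinct nonempty $A,B\subseteq[K]$, use the training halves to choose $f_{AB}=f_{BA}\in\F$ attaining $\|\E_A-\E_B\|$. Say that $A$ {\it beats} $B$ {\it at source} $k$ if
\[
|(\E_A-\E'_k)f_{AB}|<|(\E_B-\E'_k)f_{AB}|.
\]
No set beats itself.
\item Start from $p_0=\pi$. For $k=1,\dots,K$, let $q_k$ be the restriction of $p_{k-1}$ to $\{A:k\in A\}$, normalized to have mass one. For $A\ni k$, set
\[
u_k(A)=q_k\{B:A\text{ does not beat }B\text{ at source }k\},\qquad p_k(A)=\frac{p_{k-1}(A)}{2\sqrt{u_k(A)}}.
\]
Note that $u_k(A)\ge q_k(A)>0$. For $A\not\ni k$, set $p_k(A)=p_{k-1}(A)$. At the end, let $\bar q=\frac1K\sum_kq_k$.
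\item Draw sets independently from $\bar q$ until every nonempty set has appeared. Delete repetitions to obtain $A_1,A_2,\dots$. Form the list $\nu_1=\E_{\w^\circ}$, $\nu_2=\E_0$, $\nu_{i+2}=\E_{A_i}$.
\item Let $f_{ij}=f_{ji}$ attain $\|\nu_i-\nu_j\|$. Put $\eta_1=0$ and $\eta_j=\sqrt{\ln(10j^3/\epsilon)/(2N_0)}$ for $j\ge2$. Return the weights $\widehat\w$ of an entry $\nu_i$ that minimizes $W_i+2\eta_i$, where
\[
W_i=\max_{j\ne i}\big\{|(\nu_i-\E'_0)f_{ij}|-\eta_{\max(i,j)}\big\}.
\]
\end{enumerate}

\paragraph{Procedure II.} Let $M=\lfloor2\sqrt{K+\ln(4/\epsilon)}\rfloor$. The candidates are the nonzero vectors $a\in\{0,\dots,M\}^K$.
\begin{enumerate}
\item Let $\w(a)\in\W$ be proportional to $(a_k\sqrt{N_k})_{k}$, and let $f_a=\ell\circ g_{\w(a)}$.
\item Start from $p_0(a)=2^{-\|a\|_1}\pi(\operatorname{supp}a)$. For $k=1,\dots,K$ and $1\le t\le M$, let $q_{k,t}$ be the normalized restriction of $p_{k-1}$ to $\{a:a_k=t\}$. On this set, put
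\[
p_k(a)=\frac{p_{k-1}(a)\exp(-t\sqrt{N_k}\,\E'_kf_a)}{\sum_bq_{k,t}(b)\exp(-t\sqrt{N_k}\,\E'_kf_b)},
\]
and let $q^+_{k,t}$ be the normalized restriction of $p_k$. If $a_k=0$, put $p_k(a)=p_{k-1}(a)$. At the end, let $\bar q=\frac1{KM}\sum_{k,t}q^+_{k,t}$.
\item Let $\beta=4\sqrt{N_0\ln(4K/\epsilon)}$. Draw $\widetilde a$ with probability proportional to $\bar q(a)\exp(-\beta\E'_0f_a)$, and return $\widetilde\w=\w(\widetilde a)$.
\end{enumerate}
Neither procedure is given the $D_k$ or any complexity measure of $\F$.

\subsection{Generalization Bounds}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $\F$ be any class of functions with range $[0,1]$. With probability at least $1-\epsilon$, the weights of Procedure I satisfy
\begin{multline}\label{eq:main}
\sup_{f\in\F}\big|\E_{\widehat\w}f-\Et f\big|\le C\inf_{\w\in\W}\Bigg\{\Dw+\oR^\w+\sqrt{V_\w\Big(\kappa_\w+\ln\frac1\epsilon\Big)}\\
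+\sqrt{\frac{\ln(eK\|\w\|_2^2/\epsilon)}{N_0}}\Bigg\}.
\end{multline}
If $N_0\le\min_kN_k$, the third term in braces can be deleted.
\end{theorem}

By \eqref{eq:entropy}, the bound \eqref{eq:main} is the bound \eqref{eq:old} at its best weights, with two additions. The first is the last term. It does not involve $\F$, and its numerator is $\ln(eK/(s\epsilon))$ when $\w$ is uniform on $s$ sources. The second is that $\kappa_\w\le K$ is added to the entropy number. This matters only if $K$ exceeds the entropy number and the target sample is larger than some source sample. Theorem \ref{thm:rate} shows that neither addition can be removed in general.

We derive Theorem \ref{thm:main} from a bound with distribution-dependent Rademacher complexities. Both are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:sets}
With probability at least $1-\epsilon$, the following hold together.
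\begin{enumerate}
\item[(i)] For every nonempty $G\subseteq[K]$, with $s=|G|$ and $n_G=\min_{k\in G}N_k$,
\[
\|\E_{\widehat\w}-\Et\|\le15\max_{k\in G}D_k+18\R^G+C\sqrt{\frac{\ln(eK/s)}{n_G}+\frac{\ln(1/\epsilon)}{N_G}+\frac{\ln(eK/(s\epsilon))}{N_0}}.
\]
\item[(ii)] $\|\E_{\widehat\w}-\Et\|\le3\|\E_{\w^\circ}-\Et\|$.
\item[(iii)] $\|\E_{\widehat\w}-\Et\|\le6\R^{(T)}+C\sqrt{\ln(e/\epsilon)/N_0}$.
\end{enumerate}
\end{theorem}

By (ii), the procedure keeps the fixed-weight guarantee for $\w^\circ$ within a factor of three, however small the target sample is. By (iii), it also keeps the guarantee for learning from the target alone.

The constant that the proof gives for $\Dw$ in \eqref{eq:main} is $30$, and we have not optimized it. For the excess risk, \eqref{eq:old} and \eqref{eq:erm} give the term $2\Dw$ when the weights are known. The next theorem keeps this constant. It is proved in Appendix \ref{app:excess}.

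\begin{theorem}\label{thm:excess}
Let $\xi,H\ge0$ satisfy $\R^\w\le\xi+\sqrt{HV_\w}$ for all $\w\in\W$. With probability at least $1-\epsilon$, the weights of Procedure II satisfy
\begin{multline}\label{eq:excess}
\mathcal E(g_{\widetilde\w})\le\inf_{\w\in\W}\Bigg\{2\Dw+4\xi+8\sqrt{HV_\w}+10\sqrt{V_\w\Big(\kappa_\w+\ln\frac4\epsilon\Big)}\Bigg\}\\
+2\sqrt{\frac{\ln(4K/\epsilon)}{N_0}}.
\end{multline}
\end{theorem}

One may take any $\xi>0$ with $H=2\sup_\w\ln(2\mathcal N_1^\w(\F,\xi))$. For a VC class, one may take $\xi=0$ and $H=Cd$. The cost $\sqrt{K/N_0}$ of \citet{Mansour21} improves on target-only learning only when $K<d$. In that range $\kappa_\w$ is absorbed by $H$, and \eqref{eq:excess} replaces their $K$ by $\ln K$ for the benchmark $\Dw$.

\subsection{Asymptotic Convergence}

Consider a sequence of problems in which the class, the domains and their number may all vary. The following is immediate from Theorem \ref{thm:excess}.

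\begin{theorem}
Suppose that $\ln(eK)/N_0\to0$, and that $\w$ and a pair $(\xi,H)$ as in Theorem \ref{thm:excess} can be chosen with $\xi\to0$ and $(H+\kappa_\w)V_\w\to0$. If $\epsilon\to0$ sufficiently slowly, then for every $x>0$,
\[
\Pr\big\{\mathcal E(g_{\widetilde\w})>2\Dw+x\big\}\to0.
\]
\end{theorem}

Thus the number of sources may be any subexponential function of the target sample size. No relation between $N_0$ and the complexity of $\F$ is needed.

\subsection{Rate of Convergence}

Consider binary classification with the zero-one loss and any class $\mathcal G$ of VC dimension $d\ge1$. Let $K\ge2$ and $N_1=\dots=N_K=N$. Given $0\le\Delta_1\le\dots\le\Delta_{\lfloor K/2\rfloor}$, let $\mathcal P(\Delta)$ consist of the tuples $(T,S_1,\dots,S_K)$ in which, for each $s\le K/2$, at least $s$ sources have $D_k\le\Delta_s$. For a function $\phi\geq0$, put
\[
\psi[\phi]=\min\Bigg\{1,\ \sqrt{\frac d{N_0}},\ \min_{1\le s\le K/2}\bigg[\Delta_s+\sqrt{\frac d{sN}}+\sqrt{\frac{\ln(K/s)}{N_0}}+\sqrt{\frac{\phi(s)}N}\bigg]\Bigg\}.
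\]
Let $\psi_+$, $\psi_-$ and $\psi_0$ correspond to $\phi(s)=\ln(K/s)$, $\phi(s)=\ln(1+Kd/s^2)$ and $\phi=0$, respectively.

\begin{theorem}\label{thm:rate}
On every member of $\mathcal P(\Delta)$, Procedure I with $\epsilon=1/10$ satisfies
\[
\Pr\{\mathcal E(g_{\widehat\w})>C\psi_+\}\le1/10.
\]
For every learner $\widehat g$, even one that knows $\Delta$, is randomized and may output classifiers outside $\mathcal G$, some member of $\mathcal P(\Delta)$ has
\[
\Pr\{\mathcal E(\widehat g)\ge\psi_-/256\}\ge1/7.
\]
If $N_0\le N$ or $K\le d$, then $\psi_+\le2\psi_0\le2\psi_-$, so the minimax rate is $\psi_0$.
\end{theorem}

The proof is in Appendix \ref{app:rate}. As an example, let $K=N=d\ge N_0$, and let an unknown half of the sources equal the target. The bounds for the target alone, for any single source and for the grid search are all of constant order, and pooling all sources can have constant bias. The minimax rate is $1/\sqrt{N_0}$, and Procedure I attains it.

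\begin{remark}\label{rem:gap}
When $N_0>N$ and $K>d$, the rate can exceed $\psi_0$. Take $K=d^3$, $N\ge\ln K$ and $N_0=\lceil N\ln K\rceil$, with $\Delta_s=0$ for $s\le d$ and $\Delta_s=1$ otherwise. As $d\to\infty$, both $\psi_-$ and $\psi_+$ are of order $\sqrt{\ln K/N}$, while $\psi_0$ is of order $1/\sqrt N$. So the term $\kappa_\w$ in \eqref{eq:main} is needed in general. Our two bounds do not match everywhere in this regime.
\end{remark}

\section{Learning Process for Gaussian Means}\label{sec:gauss}

Now let domain $k$ be the normal distribution with mean $\theta_k\in\mathbb R^d$ and identity covariance, and let $N_1=\dots=N_K=N$. The goal is to estimate $\theta_0$. For $\mathbf h\in[0,1]^K$, let $\Theta(\mathbf h)$ be the set of means with $\|\theta_k-\theta_0\|_2\le h_k$ for all $k$. \citet{Chakraborty26} identify the oracle rate and define the intrinsic cost of adaptation as
\[
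\mathfrak R(\mathbf h)=\min_{A\subseteq[K]}\Big\{\frac d{2N_0+2|A|N}+\max_{k\in A}h_k^2\Big\},\qquad
\mathfrak C=\inf_{\widehat\theta}\sup_{\mathbf h}\sup_{\Theta(\mathbf h)}\frac{\E\|\widehat\theta-\theta_0\|_2^2}{\mathfrak R(\mathbf h)}.
\]
Here the maximum over the empty set is zero, and $\widehat\theta$ does not depend on $\mathbf h$. According to their Table 1, adaptation is possible for $K=O(\min\{d,\sqrt{dN_0/N}\})$ and impossible for $K\gg\min\{d,dN_0/N\}$. Procedure I reaches the second threshold.

\begin{theorem}\label{thm:gauss}
For all $K\ge2$ and $d,N,N_0\ge1$,
\[
c\Big(1+\frac{KN}{dN_0}\Big)\le\mathfrak C\le C\Big(1+\frac{KN}{d\min(N,N_0)}\Big).
\]
In particular, $\mathfrak C$ is of order $1+KN/(dN_0)$ whenever $N_0\le N$.
\end{theorem}

The proof is in Appendix \ref{app:gauss}. Chakraborty and Maity also allow each domain to report only a single sub-Gaussian statistic. Our upper bound splits the samples, and we do not claim it for that formulation.

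\section{Prior Works}\label{sec:prior}

Bounds for fixed weights or known disparities were given by \citet{Crammer08}, \citet{BenDavid10}, \citet{Mohri12} and \citet{Zhang13}. \citet{Konstantinov19} turned such a bound into an algorithm by estimating the metrics. The works closest to ours are \citet{Mansour21} and \citet{Chakraborty26}, which were compared with our results above. \citet{Hanneke22} and \citet{Hanneke26} prove limits on adaptation in a different model, where relatedness is measured by transfer exponents.

\citet{Qiao18}, \citet{Jain20} and \citet{Konstantinov20} allow adversarial sources, but require a majority of good ones. We allow the good sources to be a small minority, and we assume independence between sources. The idea of making a short list from untrusted data and checking it on trusted data is that of \citet{Charikar17}. Our term $\sqrt{\ln(eK/s)/n_G}$ parallels the error of list-decodable Gaussian mean estimation \citep{Diakonikolas18}.

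Several of our tools are borrowed. The pairwise tests and the last step of Procedure I are variants of Scheff\'e and minimum-distance selection \citep{Devroye01,Mahalanabis08}. \citet{Baraud24} builds posterior-like distributions from robust tests. Updating only the candidates that contain the current source is the sleeping-experts method of \citet{Freund97}. \citet{Blum20} and \citet{Tosh22} used that method to learn on many overlapping groups at once. Procedure II applies their idea with sets of sources as the groups, together with a standard change of measure \citep{TZhang06} and a rounding argument that covers all real weights. Lemma \ref{lem:tournament} is related to the tournament counting in \citet{Barber21}, and $1/(2\sqrt u)$ is a familiar calibrator of $p$-values \citep{Vovk21}. The lower bounds use the methods of Assouad and Le Cam.

To our knowledge, the new ingredients are the rank-based update in Procedure I and its analysis in Lemma \ref{lem:mass}. They make a sleeping-experts argument possible for the uniform deviation, a quantity that no single source sample is large enough to evaluate.

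\section{Conclusion}\label{sec:conclusion}

We have shown that the multiple-source bound of \citet{Zhang13} can be attained at its best weights without knowing the integral probability metrics.
\begin{itemize}
\item The cost in target data is logarithmic in the number of sources and independent of the function class.
\item For sources of equal size and a target sample no larger than them, the resulting rates are optimal up to absolute constants for VC classes, and so is the cost of adaptation for Gaussian means.
\end{itemize}
Two questions remain. One is the exact rate in the regime of Remark \ref{rem:gap}. The other is whether polynomially many empirical risk minimizations can give the same guarantees.

\appendix

\section{Proofs of Theorems \ref{thm:main} \& \ref{thm:sets}}\label{app:main}

We need three inequalities. The first shows that Step 2 of Procedure I creates no mass. The second shows that $\bar q$ gives enough mass to accurate sets. The third controls Step 4.

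\subsection{Tournament Inequality}

\begin{lemma}\label{lem:tournament}
Let $q$ be a distribution with full support on a finite set. Suppose that no element beats itself and no two elements beat each other. Let $u(A)=q\{B:A\text{ does not beat }B\}$. Then
\[
\sum_A\frac{q(A)}{2\sqrt{u(A)}}\le1.
\]
\end{lemma}

{\it Proof.} Among $m\geq1$ independent draws from $q$, at most one beats all the others. Hence
\begin{equation}\label{eq:draws}
\sum_Aq(A)\,m\,(1-u(A))^{m-1}\le1.
\end{equation}
Write $1-\sqrt{1-x}=\sum_{m\ge1}c_mx^m$. The coefficients are positive and sum to one. Differentiation gives $\sum_mc_mmx^{m-1}=1/(2\sqrt{1-x})$ on $[0,1)$. Multiply \eqref{eq:draws} by $c_m$ and sum over $m$. \eop

\subsection{Mass of the Accurate Sets}

Fix a nonempty $G\subseteq[K]$ with $|G|=s$, and fix $\delta\in(0,1)$. For $k\in G$, let $v_k=N_k/N_G$. Define
\begin{gather*}
\Delta=\max_{k\in G}D_k,\qquad\zeta=\Big\|\E_G-\sum_{k\in G}v_k\Es\Big\|,\\
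\alpha=\Big(\frac s{4eK}\Big)^2,\qquad\rho=\sqrt{\frac{\ln(2/\alpha)}{2n_G}+\frac{\ln(1/\delta)}{2N_G}}.
\end{gather*}
Call a set $B$ {\it accurate} if $\|\E_B-\E_G\|\le2(2\Delta+\zeta+\rho)$. This property depends only on the training halves. Since $\|\E_G-\Et\|\le\Delta+\zeta$, every accurate set satisfies
\begin{equation}\label{eq:accurate}
\|\E_B-\Et\|\le5\Delta+3\zeta+2\rho.
\end{equation}

The idea of the next lemma is that, if accurate sets had little mass, $G$ would beat almost every set at each of its own sources. Its mass would then grow beyond one.

\begin{lemma}\label{lem:mass}
With probability at least $1-\delta$,
\[
\bar q\{B:B\text{ is accurate}\}\ge\delta\Big(\frac s{7K}\Big)^3.
\]
\end{lemma}

{\it Proof.} By Lemma \ref{lem:tournament} applied to $q_k$, the total mass of $p_k$ is at most that of $p_{k-1}$. Therefore
\[
1\ge p_K(G)=\pi(G)\,2^{-s}\prod_{k\in G}u_k(G)^{-1/2}.
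\]
By \eqref{eq:prior}, for every realization of the data,
\begin{equation}\label{eq:potential}
\prod_{k\in G}u_k(G)\ge\alpha^s.
\end{equation}

Let $\mathcal H_k$ be the $\sigma$-field generated by all training halves and the validation halves of sources $1,\dots,k$. The distribution $q_k$ and the number $b_k=q_k\{B:B\text{ is accurate}\}$ are $\mathcal H_{k-1}$-measurable, and $u_k(G)$ is $\mathcal H_k$-measurable.

Fix $k\in G$ and a set $B$ that is not accurate. Let $f=f_{GB}$, and let $\omega$ be the sign of $(\E_B-\E_G)f$. Both are $\mathcal H_0$-measurable. If $G$ does not beat $B$ at source $k$, then
\[
\omega(\E'_k-\E_G)f\ge\tfrac12\|\E_B-\E_G\|>2\Delta+\zeta+\rho.
\]
Since $\|\E_G-\Es\|\le2\Delta+\zeta$, this implies $\omega(\E'_k-\Es)f>\rho$. By Hoeffding's inequality, the last event has probability at most $e^{-2N_k\rho^2}\le\frac\alpha2\delta^{v_k}$ given $\mathcal H_{k-1}$. Averaging over $B\sim q_k$ and using $\delta^{v_k}\ge\delta$, we obtain
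\[
\E\{u_k(G)\mid\mathcal H_{k-1}\}\le b_k+\frac\alpha2\delta^{v_k}\le\delta^{v_k}\Big(\frac{b_k}\delta+\frac\alpha2\Big)=:m_k.
\]
Each $m_k$ is positive and $\mathcal H_{k-1}$-measurable. Successive conditioning gives $\E\prod_{k\in G}(u_k(G)/m_k)\le1$. Now use \eqref{eq:potential}, Markov's inequality, the identity $\sum_{k\in G}v_k=1$ and the inequality between geometric and arithmetic means. With probability at least $1-\delta$,
\[
\alpha^s\le\frac1\delta\prod_{k\in G}m_k=\prod_{k\in G}\Big(\frac{b_k}\delta+\frac\alpha2\Big)\le\Big(\frac1{s\delta}\sum_{k\in G}b_k+\frac\alpha2\Big)^s.
\]
On this event $\sum_{k\in G}b_k\ge s\delta\alpha/2$. The $\bar q$-mass of the accurate sets is then at least $s\delta\alpha/(2K)=\delta(s/K)^3/(32e^2)$. Finally, $32e^2<7^3$. \eop

\subsection{Selection Inequality}

\begin{lemma}\label{lem:select}
For every $t\ge0$, with probability at least $1-\frac\epsilon5e^{-2N_0t^2}$,
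\[
\|\E_{\widehat\w}-\Et\|\le\min_j\big\{3\|\nu_j-\Et\|+4\eta_j\big\}+2t.
\]
\end{lemma}

{\it Proof.} The list and the functions $f_{ij}$ are independent of $\E'_0$, so we condition on them. For $i<j$, Hoeffding's inequality gives
\[
\Pr\{|(\E'_0-\Et)f_{ij}|>\eta_j+t\}\le\frac\epsilon{5j^3}e^{-2N_0t^2}.
\]
Since $\sum_{j\ge2}(j-1)j^{-3}<1$, none of these events occurs with the stated probability. In that case $W_j\le\|\nu_j-\Et\|+t$ for all $j$. Let $i$ be the selected index. For $j\ne i$,
\begin{align*}
\|\nu_i-\nu_j\|&\le|(\nu_i-\E'_0)f_{ij}|+|(\nu_j-\E'_0)f_{ij}|\\
&\le(W_i+2\eta_i)+(W_j+2\eta_j)\le2(W_j+2\eta_j).
\end{align*}
The triangle inequality gives the claim for $j\ne i$. For $j=i$ it is trivial. \eop

\subsection{Proof of Theorem \ref{thm:sets}}

The right-hand side of (i) is deterministic, so it suffices to treat a set $G$ that minimizes it. Let $\delta=\epsilon/5$ and $\mu=\delta(s/(7K))^3$.

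On the event of Lemma \ref{lem:mass}, the first $\lceil\ln(1/\delta)/\mu\rceil$ draws of Step 3 contain an accurate set with conditional probability at least $1-\delta$. Its position $j$ in the list then satisfies
\begin{equation}\label{eq:position}
j\le3+\frac{\ln(1/\delta)}\mu\le\frac1{\mu\delta}=\frac1{\delta^2}\Big(\frac{7K}s\Big)^3,
\end{equation}
because $\ln(1/\delta)\le1/\delta-1$ and $1/\mu\ge3$. Hence $\eta_j\le C\sqrt{\ln(eK/(s\epsilon))/N_0}$. Lemma \ref{lem:select} with $t=0$ and \eqref{eq:accurate} give
\[
\|\E_{\widehat\w}-\Et\|\le15\Delta+9\zeta+6\rho+4\eta_j.
\]
By \eqref{eq:fixed}, $\zeta\le2\R^G+\sqrt{\ln(1/\delta)/(2N_G)}$ with probability at least $1-\delta$. Substituting this and the value of $\rho$ proves (i).

Taking $j=1$ in Lemma \ref{lem:select} proves (ii). Taking $j=2$ and applying \eqref{eq:fixed} to the target proves (iii). We have excluded five events, each of probability at most $\delta$. \eop

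\subsection{Proof of Theorem \ref{thm:main}}

Fix $\w\in\W$ with $s$ nonzero entries, and write $w(A)=\sum_{k\in A}w_k$. We construct a set $G$ for which Theorem \ref{thm:sets}(i) implies the bound at $\w$. By the Cauchy--Schwarz inequality, every set $A$ satisfies
\begin{equation}\label{eq:cs}
w(A)^2\le V_\w N_A,\qquad w(A)^2\le\|\w\|_2^2\,|A|.
\end{equation}

List the indices with $w_k>0$ and $D_k\le2\Dw$ as $k_1,\dots,k_r$, in nonincreasing order of $N_k$. By Markov's inequality, their total weight is at least $1/2$. Let $j_0$ be the first $j$ with $w(\{k_1,\dots,k_j\})\ge1/4$. Then also $w(\{k_{j_0},\dots,k_r\})\ge1/4$. Put
\[
\tau=\min_{j_0\le j\le r}\frac{\ln(eK/j)}{N_{k_j}},
\]
and let $G=\{k_1,\dots,k_j\}$ for a minimizing $j$. Thus $w(G)\ge1/4$ and $\tau=\ln(eK/|G|)/n_G$. By \eqref{eq:cs} and $s!\ge(s/e)^s$,
\[
\frac1{16V_\w}\le\sum_{i=j_0}^rN_{k_i}\le\frac1\tau\sum_{i=1}^s\ln\frac{eK}i\le\frac{\kappa_\w+s}\tau\le\frac{2\kappa_\w}\tau.
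\]
Together with \eqref{eq:cs} for $A=G$, this gives
\begin{equation}\label{eq:G}
\max_{k\in G}D_k\le2\Dw,\quad\frac{\ln(eK/|G|)}{n_G}\le32\kappa_\w V_\w,\quad\frac1{N_G}\le16V_\w,\quad\frac1{|G|}\le16\|\w\|_2^2.
\end{equation}

It remains to compare the complexities. For a vector $\mathbf y$ indexed by the source training points, let
\[
\Phi(\mathbf y)=\sup_{(\z_i)}\E_\sigma\sup_{f\in\F}\Big|\sum_i\sigma_iy_if(\z_i)\Big|.
\]
This is a seminorm, and it is invariant under sign changes and permutations of the coordinates. By convexity, it does not increase when some coordinates are set to zero, or when a group of coordinates is replaced by its average. Start from the vector with entries $w_k/N_k$, at which $\Phi$ equals $\oR^\w$. Set the entries outside $G$ to zero and average the others, which all become $w(G)/N_G$. It follows that $w(G)\R^G\le\oR^\w$, so $\R^G\le4\oR^\w$.

Substituting this and \eqref{eq:G} in Theorem \ref{thm:sets}(i), and using $K\|\w\|_2^2\ge1$, proves \eqref{eq:main}. If $N_0\le\min_kN_k$, the first two terms under the square root in Theorem \ref{thm:sets}(i) sum to at most the third. This proves the last assertion. \eop

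\section{Proof of Theorem \ref{thm:excess}}\label{app:excess}

The expression in braces in \eqref{eq:excess} is deterministic. It therefore suffices to prove the bound for each fixed $\w$ and pass to the limit along a minimizing sequence.

\subsection{Rounding the Weights}

Let $\w$ have $s$ nonzero entries, and let $\delta=\epsilon/4$. Define
\begin{gather*}
\Gamma=\kappa_\w+\ln\frac1\delta,\qquad\lambda=\sqrt{\Gamma/V_\w},\qquad x_k=\frac{\lambda w_k}{\sqrt{N_k}},\\
L=8\sqrt{H\Gamma}+10\Gamma,\qquad\tau=2\Dw+\frac L\lambda=2\Dw+8\sqrt{HV_\w}+10\sqrt{\Gamma V_\w}.
\end{gather*}
Put $a_k=\lceil x_k\rceil$ if $2D_k\le\tau$, and $a_k=\lfloor x_k\rfloor$ otherwise. Let $\gamma_k=a_k\sqrt{N_k}$ and $\gamma=\sum_k\gamma_k$. By the direction of the rounding,
\begin{equation}\label{eq:round}
\sum_k\gamma_k(2D_k-\tau)\le\lambda\sum_kw_k(2D_k-\tau)=-L.
\end{equation}
In particular, $a\ne0$. Since $\|x\|_2^2=\Gamma\ge s$ and $\operatorname{supp}a\subseteq\operatorname{supp}\w$, we have $\|a\|_2\le2\sqrt\Gamma$ and $\|a\|_1\le2\Gamma$. So $a_k\le M$ for all $k$, and $a$ is a candidate. By \eqref{eq:prior},
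\begin{equation}\label{eq:p0}
\ln(1/p_0(a))\le\kappa_\w+(s+2\Gamma)\ln2\le4\Gamma.
\end{equation}

\subsection{Deviation Inequality for the Sources}

For $k\in\operatorname{supp}a$, define
\[
\bar f_k=\sum_bq^+_{k,a_k}(b)f_b,\qquad Y_k=\sum_bq_{k,a_k}(b)\exp\big\{\gamma_k(\Es-\E'_k)(f_b-f_a)\big\}.
\]
The distribution $q_{k,a_k}$ and the functions $f_b$ are measurable with respect to the $\sigma$-field $\mathcal H_{k-1}$ from the proof of Lemma \ref{lem:mass}. Since $f_b-f_a$ has range $[-1,1]$, Hoeffding's lemma gives
\[
\E\{Y_k\mid\mathcal H_{k-1}\}\le e^{\gamma_k^2/(2N_k)}=e^{a_k^2/2}.
\]
Hence $\E\prod_kY_k\le e^{2\Gamma}$. On the other hand, the update rule and Jensen's inequality give
\[
Y_k=\frac{p_{k-1}(a)}{p_k(a)}\sum_bq^+_{k,a_k}(b)\,e^{\gamma_k\Es(f_b-f_a)}\ge\frac{p_{k-1}(a)}{p_k(a)}\,e^{\gamma_k\Es(\bar f_k-f_a)}.
\]
The mass of $p_0$ is at most one and each update preserves it. So the ratios multiply to $p_0(a)/p_K(a)\ge p_0(a)$. By Markov's inequality and \eqref{eq:p0}, with probability at least $1-\delta$,
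\begin{equation}\label{eq:regret}
\sum_k\gamma_k\Es(\bar f_k-f_a)\le4\Gamma+2\Gamma+\ln(1/\delta)\le7\Gamma.
\end{equation}

Next, $f_a$ minimizes $\E_{\w(a)}$, and $V_{\w(a)}=\|a\|_2^2/\gamma^2\le4\Gamma/\gamma^2$. By \eqref{eq:fixed}, with probability at least $1-\delta$,
\begin{equation}\label{eq:fa}
\sum_k\gamma_k\Es(f_a-f_*)\le2\gamma\Big(2\R^{\w(a)}+\sqrt{V_{\w(a)}\Gamma/2}\Big)\le4\xi\gamma+8\sqrt{H\Gamma}+3\Gamma.
\end{equation}
Each $\bar f_k$ is a convex combination of members of $\F$, so $(\Et-\Es)(\bar f_k-f_*)\le2D_k$. Adding \eqref{eq:regret} and \eqref{eq:fa} and then using \eqref{eq:round}, we get
\[
\sum_k\gamma_k\Et(\bar f_k-f_*)\le2\sum_k\gamma_kD_k+4\xi\gamma+L\le(\tau+4\xi)\gamma.
\]
Thus, with probability at least $1-2\delta$, there is an index $k\in\operatorname{supp}a$, depending only on the source data, such that
\begin{equation}\label{eq:goodk}
\Et(\bar f_k-f_*)\le\tau+4\xi.
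\end{equation}

\subsection{Proof of Theorem \ref{thm:excess}}

Condition on source data for which \eqref{eq:goodk} holds. Let $Z=\sum_b\bar q(b)e^{-\beta\E'_0f_b}$. Since $\bar q\ge q^+_{k,a_k}/(KM)$, Jensen's inequality gives
\[
-\ln Z\le\beta\E'_0\bar f_k+\ln(KM).
\]
Averaging first over $\widetilde a$ and then over the target sample, Hoeffding's lemma gives
\[
\E\big\{Ze^{\beta\Et f_{\widetilde a}}\big\}=\sum_b\bar q(b)\,\E e^{\beta(\Et-\E'_0)f_b}\le e^{\beta^2/(8N_0)}.
\]
Apply Markov's inequality to this variable and Hoeffding's inequality to $\E'_0\bar f_k$. With probability at least $1-2\delta$,
\[
\Et f_{\widetilde a}\le\Et\bar f_k+\sqrt{\frac{\ln(1/\delta)}{2N_0}}+\frac\beta{8N_0}+\frac{\ln(KM/\delta)}\beta.
\]
Since $K+\ln(1/\delta)\le K/\delta$, we have $M\le4\sqrt{K/\epsilon}$ and $KM/\delta\le(4K/\epsilon)^2$. The last three terms therefore sum to at most $(\frac1{\sqrt2}+\frac12+\frac12)\sqrt{\ln(4K/\epsilon)/N_0}$. Together with \eqref{eq:goodk}, this proves \eqref{eq:excess}. \eop

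\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{Assouad-Type Inequality}

Let $\mathcal G$ shatter $x_1,\dots,x_d$, with labels in $\{\pm1\}$. Fix $1\le m\le d$ and $r\in(0,1)$. Let $U$ be uniform on $\{x_1,\dots,x_m\}\times\{\pm1\}$. For $\sigma\in\{\pm1\}^m$, let $Q_\sigma$ have density $1+ry\sigma_i$ with respect to $U$ at $(x_i,y)$. Then
\[
\mathrm{KL}(Q_\sigma\|U)\le\chi^2(Q_\sigma\|U)=r^2.
\]
Under each of these distributions, every classifier has risk within $r/2$ of $1/2$. So any two of them are within $r$ in the integral probability metric.

\begin{lemma}\label{lem:assouad}
Let $\sigma$ be uniform, let $T=Q_\sigma$, and let $X$ denote all the data. If the mutual information satisfies $I(\sigma;X)\le m/8$, then every learner has $\Pr\{\mathcal E(\widehat g)\ge r/8\}\ge1/7$.
\end{lemma}

{\it Proof.} Let $e_i=\Pr\{\widehat g(x_i)\ne\sigma_i\}$. By data processing, Pinsker's inequality and the independence of the $\sigma_i$,
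\[
2\sum_i(1/2-e_i)^2\le\sum_iI(\sigma_i;X)\le I(\sigma;X)\le m/8.
\]
So the average of the $e_i$ is at least $1/4$. The variable $\mathcal E(\widehat g)/r$ is the fraction of indices with $\widehat g(x_i)\ne\sigma_i$. It lies in $[0,1]$ and has mean at least $1/4$. Hence it is at least $1/8$ with probability at least $1/7$. \eop

\subsection{Proof of Theorem \ref{thm:rate}}

For the upper bound, apply Theorem \ref{thm:sets}(i) to the $s$ closest sources, and also apply Theorem \ref{thm:sets}(iii). Then use \eqref{eq:erm}, \eqref{eq:vc} and $\ln(eK/s)\le3\ln(K/s)$ for $s\le K/2$. The last assertion of the theorem holds because $\ln(K/s)/N$ is at most $\ln(K/s)/N_0$ if $N_0\le N$, and at most $d/(sN)$ if $K\le d$.

For the lower bound, write $\psi=\psi_-$ and $r=\psi/32$. Note that $N_0\psi^2\le d$. Let $s$ be the number of indices $j\le K/2$ with $\Delta_j<\psi/4$. Any tuple built from $U$ and the $Q_\sigma$, in which at least $s$ sources equal the target, belongs to $\mathcal P(\Delta)$. Indeed, the constraints with $j\le s$ are met by these sources, and $\Delta_j\ge\psi/4\ge r$ for $j>s$.

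We construct a random tuple of this kind with $I(\sigma;X)\le m/8$. Lemma \ref{lem:assouad} and averaging then give the result. We use the fact that $I(\sigma;X)$ is at most the average divergence of the law of $X$ given $\sigma$ from any fixed law. By the definition of $\psi$, one of the following cases occurs.

{\it Case 1: $s=0$, or $sN\psi^2\le16d$.} Take $m=d$. Let the first $s$ sources be $Q_\sigma$ and the others $U$. Then
\[
I(\sigma;X)\le2(N_0+sN)r^2\le34d/1024<d/8.
\]

{\it Case 2: $s\ge1$ and $N_0\psi^2\le16\ln(K/s)$.} Take $m=\min\{d,\lfloor\log_2(K/s)\rfloor\}\ge1$. For each $\sigma'\in\{\pm1\}^m$, assign $Q_{\sigma'}$ to $s$ sources. Assign $U$ to the rest. The source data are independent of $\sigma$. Since $\lfloor\log_2x\rfloor\ge\frac12\ln x$ for $x\ge2$, we have $N_0\psi^2\le32m$. Hence $I(\sigma;X)\le2N_0r^2\le m/16$.

{\it Case 3: $s\ge1$ and $N\psi^2\le16\ln(1+Kd/s^2)$.} Take $m=d$. Form $s$ disjoint blocks of $J=\lfloor K/s\rfloor\ge K/(2s)$ sources. Independently in each block, assign $Q_\sigma$ to one uniformly chosen source. Assign $U$ to all other sources. Given $\sigma$, compare the law of a block with the law in which all its sources are $U$. Under the latter, the likelihood ratio is an average of $J$ independent variables with mean one and variance
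\[
(1+r^2)^{2N}-1\le(1+Kd/s^2)^{1/32}-1\le\frac{Kd}{32s^2}.
\]
Bounding the divergence of each block by its $\chi^2$-divergence gives
\[
I(\sigma;X)\le2N_0r^2+\frac sJ\cdot\frac{Kd}{32s^2}\le\frac d{512}+\frac d{16}<\frac d8.
\]
This covers all cases. \eop

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

{\it Upper bound.} Take $\F=\{\z\mapsto\frac12\langle\mathbf v,\z\rangle:\|\mathbf v\|_2\le1\}$, and run Procedure I with $\epsilon=1/2$. Let $\widehat\theta$ be the $\widehat\w$-weighted mean of the training halves. Then $\|\E_{\widehat\w}-\Et\|=\frac12\|\widehat\theta-\theta_0\|_2$ and $D_k\le h_k/2$.

Lemmas \ref{lem:mass} and \ref{lem:select} use boundedness only through the tail bound $e^{-2nt^2}$ for the mean of a fixed $f$ over $n$ points. This bound holds here, because $f(\z)$ is Gaussian with variance at most $1/4$. In place of \eqref{eq:fixed}, Gaussian concentration gives
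\[
\zeta\le\tfrac12\sqrt{d/N_G}+\sqrt{\ln(1/\delta)/(2N_G)}
\]
with probability at least $1-\delta$, and likewise for the target.

Steps 1--3 do not depend on $\epsilon$, so Lemma \ref{lem:mass} and \eqref{eq:position} apply with every $\delta\in(0,1)$. Use Lemma \ref{lem:select} with $t=\sqrt{\ln(1/\delta)/(2N_0)}$. For each $G$ of size $s\ge1$, with probability at least $1-4\delta$,
\[
\|\widehat\theta-\theta_0\|_2^2\le C\Big(\max_{k\in G}h_k^2+\frac d{sN}+\frac{\ln(eK/s)+\ln(1/\delta)}{\min(N,N_0)}\Big).
\]
The entry $j=2$ similarly gives $\|\widehat\theta-\theta_0\|_2^2\le C(d+\ln(1/\delta))/N_0$ with probability at least $1-2\delta$. Integrating these tails and using $\ln(eK/s)\le K/s$, we obtain
\[
\E\|\widehat\theta-\theta_0\|_2^2\le C\min\Big\{\frac d{N_0},\ \max_{k\in G}h_k^2+\frac d{sN}\Big(1+\frac{KN}{d\min(N,N_0)}\Big)\Big\}.
\]
Let $A$ attain $\mathfrak R(\mathbf h)$. If $|A|N\le N_0$, then $d/N_0\le4\mathfrak R(\mathbf h)$. Otherwise take $G=A$, for which $\max_{k\in G}h_k^2+d/(sN)\le4\mathfrak R(\mathbf h)$. The upper bound follows in both cases.

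{\it Lower bound.} For $\mathbf h=0$ all the means agree, and the minimax risk is $d/(2N_0+2KN)=\mathfrak R(0)$. So $\mathfrak C\ge1$.

Next let $s=\lfloor K/2\rfloor$ and $r^2=1/(8N_0)$, and let $\mathbf e$ be a unit vector. Give $s$ sources the mean $r\mathbf e$ and the others the mean $-r\mathbf e$, and let $\theta_0=\pm r\mathbf e$. In either case at least $s$ sources equal the target, and the others are at distance $2r\le1$. So each configuration lies in some $\Theta(\mathbf h)$ with $\mathfrak R(\mathbf h)\le d/(2sN)$. The two laws of the data have Kullback--Leibler divergence $4N_0r^2=1/2$, and hence total variation distance at most $1/2$. Under one of them, any given estimator has $\|\widehat\theta-\theta_0\|_2\ge r$ with probability at least $1/4$. Therefore
\[
\mathfrak C\ge\frac{r^2}4\cdot\frac{2sN}d\ge\frac{KN}{48dN_0}.
\]
Together with $\mathfrak C\ge1$, this proves the lower bound. \eop

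\end{document}
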